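# Root-$n$ Proximal Causal Inference for a Categorical Confounder without Square-Integrable Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Miao and Tchetgen Tchetgen (2023) showed that, in a model assuming only that one of the two proximal integral equations is solvable, $\sqrt n$-estimability of the counterfactual mean requires a square-integrable solution to the other. We determine what remains of this requirement in the causal model itself, when the confounder has a known number $r$ of levels, the proxies and outcome are categorical, and the covariate is countable. We work at laws with positive cell probabilities, strict overlap and nondegenerate outcome noise. A finite information bound then requires, for each latent class, bridge functions that are square integrable within that class only. A converse shows that this condition on a proxy cannot be strengthened. It follows that a unique bridge function must be square integrable. Without uniqueness, integrable bridge functions must exist when $r=2$, and no higher moment is necessary. When $r\ge3$, no moment of either bridge function is necessary. In our examples a minimum Hellinger distance estimator is root-$n$ consistent, regular and efficient. At some of them, the local minimax rate in the model of Zhang et al. is arbitrarily slow.

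## 1 Introduction

When a confounder is not measured, a pair of proxies for it may still identify a causal effect. The usual route is to solve an integral equation for an outcome bridge function (Miao et al., 2018) or a treatment bridge function (Cui et al., 2024). The solutions are typically not unique when the proxies are richer than the confounder (Kallus et al., 2021).

Zhang et al. (2023) gave a root-$n$ estimator that tolerates this non-uniqueness. Adapting Severini and Tripathi (2012), they also argued that root-$n$ estimation needs both equations to have square-integrable solutions. That condition is now standard. It is maintained by Bennett et al. (2022, 2023), Smucler et al. (2025), and Graham and Rotnitzky (2026). Shen et al. (2026) relax it to the existence of square-integrable least-squares solutions.

The necessity argument is made in a model for the observed data that ignores the latent structure. In this note we keep that structure, with a categorical confounder, proxies and outcome. Under the positivity conditions of Assumption 2, we find that the necessity of square integrability depends on uniqueness.

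- If the information bound is finite and a bridge function is unique, that function is square integrable.
- For a binary confounder, a finite bound forces both equations to have integrable solutions. With three-level proxies, efficient root-$n$ estimation can be possible when neither has a solution in $L_p$ for any $p>1$.
- For a confounder with $r\ge3$ levels and proxies with $r+2$ levels, it can be possible when all solutions of both equations have arbitrarily heavy tails.

In the examples where only one bridge function is badly behaved, the restriction to $r$ levels follows from a completeness assumption of Zhang et al.

The closest earlier work concerns precision rather than existence. Shi et al. (2020) observe that surplus proxy levels may improve efficiency, and propose combining several coarsenings of the proxies. Deaner (2021) exploits rank restrictions in linear proxy models, and Chen and Xie (2025) treat efficiency in overidentified bridge models. Guo et al. (2026) obtain influence functions under conditions that identify the whole latent law, which we do not impose. To our knowledge, the necessary condition below, its converse and the resulting moment thresholds are new.

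Section 2 states the model and proves the necessary condition. Section 3 gives the estimator, the converse and the examples. Section 4 discusses their scope, and the Appendix contains the remaining proofs.

## 2 Identification

We observe $n$ independent copies of $O=(X,A,Z,W,Y)$. Here $X$ is a covariate, $A$ a binary treatment, $Z$ a treatment proxy, $W$ an outcome proxy and $Y$ a real outcome. The confounder $U$ is unobserved, and the target is $\mu=E[Y(1)]$.

**Assumption 1** (Causal model). $Y=Y(A)$, and $(Z,A)\perp(Y(a),W)\mid U,X$ for $a=0,1$. The confounder takes values in $\{1,\dots,r\}$, the proxies and outcomes in fixed finite sets, and $X$ in $\{1,2,\dots\}$.

Let $\mathcal L_r$ denote this model. It is described by $p_x=P(X=x)$ and, in each stratum $x$, a parameter $\theta_x=(G,F_0,F_1)$ with
$$G(u,a,z)=P(U=u,A=a,Z=z\mid x),\qquad F_a(y,w\mid u)=P(Y(a)=y,W=w\mid u,x).$$
The kernels $F_0$ and $F_1$ have a common $W$-margin $F(w\mid u)$. The parameter ranges over a compact polytope $\Theta$.

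Write $G(u,a)$ and $G(u)$ for the margins of $G$, and $m_u=\sum_{y,w}yF_1(y,w\mid u)$. The observed law and the target in a stratum are
$$P_\theta(a,z,w,y)=\sum_uG(u,a,z)F_a(y,w\mid u),\qquad \mu(\theta)=\sum_uG(u)m_u,$$
so that $\mu=\sum_xp_x\mu(\theta_x)$. Also put
$$\pi_u=P(A=1\mid u,x),\qquad \sigma_u^2=E[\operatorname{Var}\{Y(1)\mid W,u,x\}\mid u,x].$$
We suppress the dependence of $m_u,\pi_u,\sigma_u$ on $x$. The next two assumptions concern the true law only.

**Assumption 2** (Positivity). Every $p_x$ and every entry of every $\theta_x$ is positive. For some $c>0$, we have $c\le\pi_u\le1-c$ and $\sigma_u^2\ge c$ for all $u,x$.

**Assumption 3** (Completeness). In every stratum, the matrices $F$, $G(\cdot,0,\cdot)$ and $G(\cdot,1,\cdot)$ have rank $r$.

An outcome bridge function $h$ and a treatment bridge function $q$ solve, respectively,
$$E[Y-h(W,X)\mid Z,A=1,X]=0,\qquad E[Aq(Z,X)-1\mid W,X]=0.\tag{1}$$
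These are finite linear systems in each stratum, so they make sense without any integrability. They are implied by
$$E[h(W,X)\mid U,X]=m_U,\qquad E[q(Z,X)\mid A=1,U,X]=1/\pi_U.\tag{2}$$
Under Assumption 3, (1) and (2) are equivalent and solvable. Integrable solutions give the familiar formulas $\mu=E[h]=E[AqY]$.

A *gradient* of $\mu$ is a mean-zero $\Psi\in L_2(O)$ such that $d\mu/dt=E[\Psi g]$ along smooth submodels with score $g$. A gradient exists exactly when the information bound is finite, which is the sense of $\sqrt n$-estimability in Zhang et al. The influence function of any regular asymptotically linear estimator is a gradient. The next proof uses the score-operator approach of van der Vaart (1991), with submodels that move only finitely many strata.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mu$ has a gradient $\Psi$ in $\mathcal L_r$. Then there are solutions $h_1,\dots,h_r$ and $q_1,\dots,q_r$ of (2) such that*
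$$E[(1-A)h_U(W,X)^2]+E[A\sigma_U^2\,q_U(Z,X)^2]\le E[\Psi^2]+\mu^2.\tag{3}$$

Each $h_u$ solves the equation for all classes, but (3) controls its size only in class $u$.

*Proof.* Perturbing the law of $X$ gives $E[\Psi\mid X=x]=\mu(\theta_x)-\mu$. Fix $x$ and put $\psi=\Psi(x,\cdot)+\mu$. The function $\theta\mapsto P_\theta\psi-\mu(\theta)$ vanishes at $\theta_x$ and is stationary there.

Varying $G$ shows that $\sum_{y,w}F_a(y,w\mid u)\psi(a,z,w,y)-m_u$ is constant in $(u,a,z)$. Its average under $G$ is zero, so
$$\sum_{y,w}F_a(y,w\mid u)\psi(a,z,w,y)=m_u\quad\text{for all }u,a,z.\tag{4}$$
Let $\psi_a^u(w,y)=\sum_zG(u,a,z)\psi(a,z,w,y)/G(u)$. Moving mass of $F_a(\cdot\mid u)$ from $(y,w)$ to $(y',w)$ preserves the $W$-margin. Stationarity in these directions shows that
$$\psi_0^u(w,y)\ \text{ and }\ \psi_1^u(w,y)-y\quad\text{do not depend on }y.\tag{5}$$

By (5), we may define
$$h_u(w)=\sum_z\psi(0,z,w,y)\,P(Z=z\mid A=0,u)\tag{6}$$
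using any $y$. Take (4) with $a=0$ and class $v$, and average it over $P(z\mid A=0,u)$. This gives $E[h_u(W)\mid U=v]=m_v$. Jensen's inequality in (6) gives $E[(1-A)h_U^2\mid x]\le E[(1-A)\psi^2\mid x]$.

Next put $e_u=Y(1)-E[Y(1)\mid W,u]$ and
$$q_u(z)=\sigma_u^{-2}E[\psi(1,z,W,Y(1))\,e_u\mid u].$$
In class $u$, the residual $e_u$ is orthogonal to functions of $W$. Hence (5) yields
$$\pi_vE[q_u(Z)\mid A=1,U=v]=\sigma_u^{-2}E[\psi_1^v(W,Y(1))e_u\mid u]=\sigma_u^{-2}E[Y(1)e_u\mid u]=1.$$
By Cauchy–Schwarz,
$$\sigma_u^2q_u(z)^2\le E[\psi(1,z,W,Y(1))^2\mid u].\tag{7}$$
Thus $E[A\sigma_U^2q_U^2\mid x]\le E[A\psi^2\mid x]$. Add the two bounds and average over $x$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

*(i) If the outcome bridge function is unique, then $E[h^2]<\infty$. If the treatment bridge function is unique, then $E[Aq^2]<\infty$.*

*(ii) If the ratios $P(z\mid A=0,u,x)/P(z\mid A=0,v,x)$ are uniformly bounded, some outcome bridge function is square integrable. If the ratios $F_1(y,w\mid u)/F_1(y,w\mid v)$ are uniformly bounded, some treatment bridge function is square integrable.*

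*(iii) If $r=2$, there are bridge functions with $E|h|<\infty$ and $E[A|q|]<\infty$.*

*Proof.* Part (i) follows from (3) and Assumption 2. For (ii), take $h_1$ and $q_1$. In the Jensen bound for (6) and in (7), the class-1 law can be replaced by that of any other class at the cost of a constant factor.

For (iii), fix a stratum and let $f_u=F(\cdot\mid u)$. Let $w_0$ attain
$$\tau=\max_w\frac{|f_1(w)-f_2(w)|}{f_1(w)+f_2(w)}.$$
If $\tau=0$, solvability of (2) forces $m_1=m_2$, and we take $h=m_1$. Otherwise
$$h(w)=m_1+(m_2-m_1)\frac{I(w=w_0)-f_1(w_0)}{f_2(w_0)-f_1(w_0)}$$
solves (2), and $\sum_w|h-m_1|f_u\le2|m_2-m_1|/\tau$ for both $u$. This is bounded if $\tau\ge1/2$.

If $\tau<1/2$, then $f_1+f_2\le4f_u$ for both $u$, so
$$|m_2-m_1|=\Big|\sum_wh_u(f_2-f_1)\Big|\le4\tau\sum_w|h_u|f_u.$$
In every case $E[|h|\mid X]\le C+8E[|h_U|\mid X]$, which is integrable by (3). For $q$, repeat the argument with the laws of $Z$ given $(A=1,U=u)$ and the bounded targets $1/\pi_u$. ∎

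## 3 Estimation Strategy

We write $Qf$ for the integral of $f$ under $Q$, and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance between observed laws. Thus $\|P-Q\|_1\le2H(P,Q)$.

### 3.1 A minimum distance estimator

Let $\tilde p_x$ be the sample proportion of stratum $x$, and $\tilde P_x$ the empirical law of $(A,Z,W,Y)$ in it. Following Beran (1977), define
$$\hat\theta_x\in\operatorname*{argmin}_{\theta\in\Theta}H(\tilde P_x,P_\theta),\qquad\hat\mu=\sum_{x:\,\tilde p_x>0}\tilde p_x\,\mu(\hat\theta_x).$$
Ties are broken by any fixed rule. The estimator uses only $r$ and the sample space. It has no tuning parameter and selects no bridge function.

### 3.2 Sharpness of the necessary condition

Let $r\ge2$. Fix distinct numbers $b_1,\dots,b_r>1$, and let $b$ be their vector and $\bar b$ their average. For a stochastic matrix $K$ with $r$ linearly independent rows, define
$$N(K)=\sum_{u=1}^r\ \min_{\phi:\,K\phi=b}\ \sum_jK(u,j)\phi(j)^2.\tag{8}$$
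Up to constants, this is the quantity that (3) controls for a proxy with kernel $K$ and target $b$. The minimizers are the locally best unbiased estimators of Barankin (1949). Square integrability of a single bridge function corresponds to taking the minimum outside the sum over $u$. Jensen's inequality gives $N(K)\ge1$.

We now embed arbitrary kernels in a causal law. Let $W$ and $Z$ take values in $\{1,\dots,s_W\}$ and $\{1,\dots,s_Z\}$, where $s_W,s_Z\ge r$. A *$\delta$-copy* of $U$ equals $U$ with probability $1-\delta$, and is otherwise drawn uniformly from its own range. Fix $0<\gamma<\min_{u\ne v}|b_u-b_v|/2$.

In every stratum set
$$G(u,0)=\kappa,\qquad G(u,1)=\kappa/(b_u-1),$$
where $\kappa$ normalizes the total to one. Then $1/\pi_u=b_u$. Let $Y(a)=b_{V_a}+\xi_a$, where $V_a\in\{1,\dots,r\}$ is a $\delta_x$-copy of $U$ and $\xi_a$ is uniform on $\{-\gamma,\gamma\}$. Both $V=V_A$ and $\xi=\xi_A$ are functions of $Y$.

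Each stratum has a stochastic matrix $K_x$, with positive entries and rank $r$, and one of two types.

- **Type O.** $W$ has law $K_x(U,\cdot)$, and $Z$ is a $\delta_x$-copy of $U$ in both arms.
- **Type T.** $Z$ has law $K_x(U,\cdot)$ when $A=1$ and is a $\delta_x$-copy of $U$ when $A=0$. The proxy $W$ is a $\delta_x$-copy of $U$.

All randomizations are independent. For any $\delta_x\in(0,1/2]$ and $p_x>0$, the resulting law satisfies Assumptions 1–3.

**Theorem 2.** *Fix the types, the kernels $K_x$, and positive probabilities $p_x$ with $\sum_x\sqrt{p_x}<\infty$.*

*(i) If $\sum_xp_xN(K_x)=\infty$, then $\mu$ has no gradient in $\mathcal L_r$, for any choice of $\delta_x\in(0,1/2]$.*

*(ii) If $\sum_xp_xN(K_x)<\infty$, then there are $\delta_x\in(0,1/2]$ for which $\mu$ has an efficient influence function $\Psi$ in $\mathcal L_r$ and*
$$\sqrt n(\hat\mu-\mu)=n^{-1/2}\sum_{i=1}^n\Psi(O_i)+o_p(1).$$
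*At this law, $\hat\mu$ is regular along every path in $\mathcal L_r$ whose observed laws are differentiable in quadratic mean.*

The mechanism is that the accurate proxy indicates which class-specific bridge function to use for each observation. The model does not assume that this proxy is accurate. The data certify it, because two conditionally independent variables can almost always agree only if both are nearly determined by $U$.

### 3.3 Laws without square-integrable bridge functions

**Theorem 3.** *Let $\Omega:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that either*

- *$r=2$, $s=3$ and $\Omega(t)/t\to\infty$; or*
- *$r\ge3$, $s=r+2$ and $\Omega(t)\to\infty$.*

*For each of the following properties, there is a law that has it, satisfies Assumptions 1–3, and at which $\hat\mu$ is regular, asymptotically linear and efficient in $\mathcal L_r$.*

*(a) Both proxies have $s$ levels, and all solutions of (1) have $E[\Omega(|h|)]=\infty$ and $E[A\,\Omega(|q|)]=\infty$.*

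*(b) $W$ has $r$ levels and $Z$ has $s$. The outcome bridge function is unique and bounded, and every treatment bridge function has $E[A\,\Omega(|q|)]=\infty$.*

*(c) $Z$ has $r$ levels and $W$ has $s$. The treatment bridge function is unique and bounded, and every outcome bridge function has $E[\Omega(|h|)]=\infty$.*

For $r=2$, taking $\Omega(t)=t\log(1+t)$ excludes every $L_p$ with $p>1$. Since $\Omega$ can be any superlinear function, Corollary 1(iii) is sharp. For $r\ge3$, taking $\Omega(t)=\log(1+t)$ makes both $E[h]$ and $E[AqY]$ fail to converge absolutely in case (a).

For either choice, the doubly robust function $h+Aq(Y-h)$ has infinite second moment for every pair of solutions. It equals $h$ when $A=0$, and its conditional variance given $(X,Z,W,A=1)$ is at least $\gamma^2q^2$. Least-squares solutions do not help: each stratum is exactly solvable, so a least-squares solution would solve (1).

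Under positivity, a proxy with $r$ levels can be complete for $U$ only if $U$ takes at most $r$ values given $X$. In cases (b) and (c), therefore, $\mathcal L_r$ contains, up to relabeling $U$, every law on the given sample space that satisfies the causal assumptions of Zhang et al. These are their Assumptions 1–3, together with 5(1) in case (b) and 4(1) in case (c).

### 3.4 Comparison with the bridge model

Theorem 3 does not contradict the necessity lemmas of Zhang et al. Those lemmas concern a different model, and their compactness condition excludes infinitely many strata. The next result measures the difference between the two models at one law.

Let $\mathcal M$ consist of the observed laws whose outcome bridge equation has, in each arm, a unique solution bounded by $\max_ub_u+\gamma$. On $\mathcal M$, let $\mu(Q)=E_Q[h]$, with $h$ the solution in the treated arm. This is a submodel of theirs.

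**Proposition 1.** *Let $a_n>0$ tend to zero. The law $P$ of Theorem 3(b) can be chosen so that, for some $C<\infty$ and all $n$,*
$$\sup_{Q\in\mathcal L_r:\,H(Q,P)\le n^{-1/2}}E_Q|\hat\mu-\mu(Q)|\le Cn^{-1/2},$$
*while*
$$\limsup_{n\to\infty}\ a_n^{-1}\inf_{T_n}\ \sup_{Q\in\mathcal M:\,H(Q,P)\le n^{-1/2}}E_Q|T_n-\mu(Q)|=\infty,$$
*where the infimum is over all estimators.*

## 4 Discussion

For a categorical confounder, root-$n$ estimation requires a well-behaved solution for each latent class. It does not require one solution that is well behaved in all classes. Uniqueness erases this distinction, and without uniqueness it can separate the parametric rate from an arbitrarily slow one.

Theorem 2 says that nothing stronger than the class-specific condition can be deduced about the kernel of a proxy. It does not say that this condition suffices at every law. Our examples use very small error probabilities $\delta_x$, and Corollary 1(ii) shows that unbounded likelihood ratios cannot be avoided. The type O construction also uses equal class probabilities among the untreated. We have not treated continuous confounders or the computation of $\hat\theta_x$.

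## Appendix: Lemmas and Proofs

Lemmas 1–3 concern a single stratum of either type, with kernel $K$. Let $\theta^\delta$ be its parameter and $P^\delta$ its observed law, allowing $\delta=0$. At most three copies are observed, so $\|P^\delta-P^0\|_1\le6\delta$.

Let $d$ be the number of cells of $(A,Z,W,Y)$. Constants $c,C$ may depend on $r,b,\gamma,s_W,s_Z$, but not on $K$ or $\delta$.

The first lemma is a stability property of the kind familiar from separable nonnegative matrix factorization (Donoho and Stodden, 2003).

**Lemma 1.** *For every $\theta\in\Theta$, $\ |\mu(\theta)-\mu(\theta^0)|\le C\|P_\theta-P^0\|_1$.*

*Proof.* Put $\epsilon=\|P_\theta-P^0\|_1$. Since $\mu$ is bounded, we may assume that $\epsilon$ is below a small constant.

Suppose $S$ is a function of $(Y,W)$ and that, under $\theta^0$, we have $S=Z=U$ on the event $A=a$. For each $j\le r$, $P_\theta(A=a,Z=j)\ge c$, so some class $\rho(j)$ has $G(\rho(j),a,j)\ge c/r$. Conditional independence gives
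$$G(\rho(j),a,j)\,F_a(S\ne j\mid\rho(j))\le P_\theta(A=a,Z=j,S\ne j)\le\epsilon.$$
Hence
$$F_a(S\ne j\mid\rho(j))\le C\epsilon,\qquad j=1,\dots,r.\tag{9}$$
When $C\epsilon<1/2$, the map $\rho$ is injective, and therefore a permutation of the $r$ classes.

For type T, use $a=0$ and $S=W$. The law of $W$ given $U$ is the same in both arms, so after relabeling the classes, $W=U$ with probability at least $1-C\epsilon$. The law of $(U,A,Y)$ under $\theta$ is then within $C\epsilon$ of its law under $\theta^0$. The claim follows from $\mu(\theta)=\sum_uG(u)E[Y\mid A=1,U=u]$, whose conditioning events have probability at least $c$.

For type O, use $S=V$ in each arm. With $a=1$, (9) gives
$$m_{\rho(j)}=E_\theta[Y\mid A=1,V=j]+O(\epsilon)=b_j+O(\epsilon).$$
With $a=0$, it gives another permutation $\rho'$ such that
$$G(\rho'(j),0)=P_\theta(A=0,V=j)+O(\epsilon)=\kappa+O(\epsilon).$$
Whether or not the two permutations agree,
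$$\mu(\theta)=P_\theta[AY]+\sum_uG(u,0)m_u=P^0[AY]+\kappa\sum_jb_j+O(\epsilon)=\mu(\theta^0)+O(\epsilon).\qquad∎$$

**Lemma 2.** *There is a continuously differentiable function $\Lambda$ on a neighborhood of $P^0$ in $\mathbb R^d$ such that $\Lambda(P_\theta)=\mu(\theta)$ whenever $P_\theta$ is in that neighborhood. Its derivative $\psi^0$ at $P^0$ satisfies $P^0[(\psi^0)^2]\le CN(K)$. The neighborhood may depend on $K$.*

*Proof.* Let $\phi_1,\dots,\phi_r$ attain the minima in (8). For $Q\in\mathbb R^d$ and $i\le r$, define a matrix $M_Q$ and a vector $c_Q$ by
$$\text{type T:}\quad M_Q(i,j)=Q(A=1,W=i,Z=j),\qquad c_Q(i)=Q(W=i);$$
$$\text{type O:}\quad M_Q(i,j)=Q(A=1,Z=i,W=j),\qquad c_Q(i)=Q[AY\,I(Z=i)].$$
In both cases $M_{P^0}=\operatorname{diag}\{G(u,1)\}K$ has rank $r$, and $M_{P^0}\phi_u=c_{P^0}$. Near $P^0$, the vectors
$$\phi_u^Q=\phi_u+M_Q^\top(M_QM_Q^\top)^{-1}(c_Q-M_Q\phi_u)$$
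are smooth in $Q$ and satisfy $M_Q\phi_u^Q=c_Q$. Their derivatives at $P^0$ in a direction $\dot Q$ therefore obey
$$M_{P^0}\dot\phi_u=c_{\dot Q}-M_{\dot Q}\phi_u.\tag{10}$$
For indices $u>r$, put $\phi_u^Q=\phi_r^Q$ and $\phi_u=\phi_r$.

*Type T.* Let $\Lambda(Q)=Q[A\phi_W^Q(Z)Y]$. If $Q=P_\theta$, then $M_Q$ factors through the $r\times r$ matrix $\{F(i\mid v)\}_{i,v\le r}$, which must be invertible. The equation $M_Q\phi_u^Q=c_Q$ then gives $\sum_zG(v,1,z)\phi_u^Q(z)=G(v)$ for all $u,v$. Hence $\Lambda(P_\theta)=\mu(\theta)$.

Under $\theta^0$ we have $W=U$, so $P^0[A\dot\phi_W(Z)Y]=\sum_{u\le r}b_u(M_{P^0}\dot\phi_u)(u)$. By (10),
$$\psi^0=A\phi_W(Z)Y+I(W\le r)\,b_W\{1-A\phi_W(Z)\}.$$

*Type O.* Let $\Lambda(Q)=Q[\phi_Z^Q(W)]$. If $Q=P_\theta$, then $M_Q$ factors through $\{G(v,1,i)\}_{i,v\le r}$, which must be invertible. Thus $E_\theta[\phi_u^Q(W)\mid U=v]=m_v$ for all $u,v$. Since $W\perp Z\mid U$, we get $\Lambda(P_\theta)=\mu(\theta)$.

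Here $P^0(Z=u,W=j)=b_uM_{P^0}(u,j)$ for $u\le r$, so (10) gives
$$\psi^0=\phi_Z(W)+I(Z\le r)\,Ab_Z\{Y-\phi_Z(W)\}.$$

Under $\theta^0$, $|\psi^0|$ is at most $C\{1+A|\phi_U(Z)|\}$ in type T and $C\{1+|\phi_U(W)|\}$ in type O. The moment bound follows from (8). ∎

**Lemma 3.** *There is $\delta_0(K)\in(0,1/2]$ such that, for $0<\delta\le\delta_0(K)$ and every $\theta\in\Theta$,*
$$|\mu(\theta)-\mu(\theta^\delta)|\le C\min\{H+\delta,\ N(K)^{1/2}H\},\qquad H=H(P_\theta,P^\delta).$$

*Proof.* Applying Lemma 1 to $\theta$ and to $\theta^\delta$ gives the bound $C(H+\delta)$. This implies the second bound when $H\ge\delta$.

Suppose $H<\delta$. The segment from $P^\delta$ to $P_\theta$ lies within $\ell_1$-distance $8\delta$ of $P^0$. Choose $\delta_0(K)$ so small that on this ball $\Lambda$ is defined and its derivative is within $1$ of $\psi^0$ in supremum norm. Require also that $\delta_0(K)(1+\|\psi^0\|_\infty^2)\le1$. Then
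$$|\mu(\theta)-\mu(\theta^\delta)|\le|(P_\theta-P^\delta)\psi^0|+2H.$$
The identity
$$Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2\tag{11}$$
bounds the first term by $2\{P^\delta(\psi^0)^2\}^{1/2}H+\|\psi^0\|_\infty H^2$. Finally, $P^\delta(\psi^0)^2\le P^0(\psi^0)^2+6\le CN(K)$ and $\|\psi^0\|_\infty H\le1$. ∎

The next lemma is the classical efficiency of minimum Hellinger distance estimation. We prove it because $\theta$ is not identified.

**Lemma 4.** *Let $\theta$ have positive entries and satisfy the rank conditions of Assumption 3. There are a score $\Psi_\theta$ of the model $\{P_{\theta'}:\theta'\in\Theta\}$ at $\theta$, and a constant $B_\theta<\infty$, with the following property. For every probability vector $\tilde P$ and every minimizer $\hat\theta$ of $H(\tilde P,P_{\theta'})$ over $\theta'\in\Theta$,*
$$|\mu(\hat\theta)-\mu(\theta)-\tilde P\Psi_\theta|\le B_\theta H^2(\tilde P,P_\theta).$$
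*For $\theta=\theta^\delta$ as in Lemma 3, $P_\theta\Psi_\theta^2\le CN(K)$.*

*Proof.* In this proof, $O(\cdot)$ may depend on $\theta$. Regard $F_a$ as a matrix with columns indexed by $u$, and let $G_a=G(\cdot,a,\cdot)$. The observed table in arm $a$ is $F_aG_a$.

*Step 1: changing the representative.* Let $\epsilon=\|P_{\theta'}-P_\theta\|_1$ be small. We construct $\theta''=\theta+O(\epsilon)$ in $\Theta$ with the same observed law and target as $\theta'$.

Let $R$ be a right inverse of $G_1$, and put $D=G_1'R$. Then $F_1'D=F_1+O(\epsilon)$, so $D$ is invertible and its column sums are $1+O(\epsilon)$. Rescale its columns to sum to one, and set
$$F_a''=F_a'D,\qquad G_a''=D^{-1}G_a'.$$
This preserves the observed tables, the normalizations and the equality of the $W$-margins. It also preserves $\mu$, which is a linear function of $F_1(G_0+G_1)$.

We have $F_1''=F_1+O(\epsilon)$, and so $F''=F+O(\epsilon)$. From $F''G_a''=FG_a+O(\epsilon)$ and $\operatorname{rank}F=r$, we obtain $G_a''=G_a+O(\epsilon)$. From $F_0''G_0''=F_0G_0+O(\epsilon)$ and $\operatorname{rank}G_0=r$, we obtain $F_0''=F_0+O(\epsilon)$. All entries of $\theta''$ are therefore positive, and it lies in the relative interior of $\Theta$.

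*Step 2: the gradient.* If the derivative of $P_\theta$ vanishes in a direction $v$, Step 1 applied to $\theta+tv$ shows that the derivative of $\mu$ vanishes too. The derivative of $\mu$ is thus a linear functional on the finite-dimensional space of scores. Let $\Psi_\theta$ be its representer in that space, and let $v_0$ be a direction with this score. Step 1 and Taylor's theorem give
$$\mu(\theta')-\mu(\theta)=P_{\theta'}\Psi_\theta+O(\epsilon^2).\tag{12}$$

*Step 3: the estimator.* Put $H=H(\tilde P,P_\theta)$ and $\hat Q=P_{\hat\theta}$, so that $H(\hat Q,P_\theta)\le2H$. By boundedness, it suffices to treat small $H$. By Step 1, we may take $\hat\theta=\theta+O(H)$ in the relative interior.

Let $\hat\Psi=\Psi_\theta+O(H)$ be the score at $\hat\theta$ in direction $v_0$. The first-order condition is $\sum(\tilde P\hat Q)^{1/2}\hat\Psi=0$. Since $\hat Q\hat\Psi=0$ and
$$2(\tilde P\hat Q)^{1/2}=\tilde P+\hat Q-(\tilde P^{1/2}-\hat Q^{1/2})^2,$$
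it follows that $(\tilde P-\hat Q)\hat\Psi=O(H^2)$. Hence $(\tilde P-\hat Q)\Psi_\theta=O(H^2)$, and (12) gives the first claim.

Along $\theta+tv_0$, the target changes by $tP_\theta\Psi_\theta^2+o(t)$ and the Hellinger distance is $\frac12|t|(P_\theta\Psi_\theta^2)^{1/2}+o(t)$. Lemma 3 gives the second claim. ∎

### Proof of Theorem 2

(i) In a type T stratum, (2) reads $K_xq=b$. In a type O stratum, $h$ solves (2) exactly when $\phi=(h-\delta_x\bar b)/(1-\delta_x)$ solves $K_x\phi=b$. The weights $G(u,a)$ are bounded below and $\sigma_u^2\ge\gamma^2$. If a gradient existed, (3) would therefore give $\sum_xp_xN(K_x)<\infty$.

(ii) *Choice of the law.* Write $N_x=N(K_x)$ and start with $\delta_1=\delta_0(K_1)$. Once $\delta_x$ is chosen, Lemma 4 supplies $\Psi_x$ and $B_x$ for that stratum. Enlarge $B_x$ so that $B_x\ge\max\{1,\|\Psi_x\|_\infty,p_{x+1}^{-1/2}\}$, and set
$$t_x=\Big(x\sum_{j\le x}B_j\Big)^{-1},\qquad\delta_{x+1}=\min\{\delta_0(K_{x+1}),t_x\}.$$
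Let $P$ be the resulting observed law, with stratum laws $P_x$ and stratum targets $\mu_x$. Define
$$\Psi=\mu_X-\mu+\Psi_X,\qquad\Psi^J=\mu_X-\mu+I(X<J)\Psi_X.$$
Both have mean zero. By Lemma 4 and $\sum_xp_xN_x<\infty$, we have $\Psi\in L_2(P)$ and $\Psi^J\to\Psi$ in $L_2(P)$. Each $\Psi^J$ is a score of a submodel, so $\Psi$ lies in the closed tangent space.

For $0<t\le t_1$, let $J=J(t)$ be the smallest index with $t_J<t$. Then $J\to\infty$ as $t\to0$, and
$$t\sum_{x<J}B_x\le\frac1{J-1},\qquad t\le\sqrt{p_J},\qquad\delta_x<t\ \text{ for }x>J.\tag{13}$$

*A deterministic bound.* Let $\tilde P$ be any law of $O$, with stratum probabilities $\tilde p_x$ and stratum laws $\tilde P_x$. Let $\hat\theta_x$ be any corresponding minimizers, and put $T=\sum_x\tilde p_x\mu(\hat\theta_x)$ and $H_x=H(\tilde P_x,P_x)$. Strata with $\tilde p_x=0$ are omitted throughout.

Recall that $H(P_{\hat\theta_x},P_x)\le2H_x$. Use Lemma 4 for $x<J$, the second bound of Lemma 3 for $x=J$, and its first bound for $x>J$. This gives
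$$|T-\mu-\tilde P\Psi^J|\le\sum_{x<J}B_x\tilde p_xH_x^2+CN_J^{1/2}\tilde p_JH_J+C\sum_{x>J}\tilde p_x(H_x+t).\tag{14}$$

*Asymptotic linearity.* Let $\tilde P$ be the empirical law and $t=n^{-1/2}$. The squared Hellinger distance is at most the $\chi^2$ divergence, whose mean given a stratum size $n_x\ge1$ is $(d-1)/n_x$. Together with Cauchy–Schwarz, this gives
$$E[\tilde p_xH_x^2]\le dt^2,\qquad E[\tilde p_xH_x]\le(dp_x)^{1/2}t.\tag{15}$$
By (13), the right side of (14) has mean at most
$$Ct\Big\{\frac1{J-1}+(p_JN_J)^{1/2}+\sum_{x>J}\sqrt{p_x}\Big\}=o(t).$$
Also, $\tilde P(\Psi-\Psi^J)$ has mean zero and variance $o(t^2)$. This proves the expansion.

*Differentiability.* Now let $\tilde P=Q$ be the observed law of a member of $\mathcal L_r$, and take its own stratum parameters as the minimizers. Then $T=\mu(Q)$. Put $t=H(Q,P)$. If $t=0$, Lemma 3 gives $\mu(Q)=\mu$, so suppose that $t>0$ is small.

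The Hellinger distance between the two laws of $X$ is at most $t$. The triangle inequality therefore gives
$$\sum_x\tilde p_xH_x^2\le4t^2.\tag{16}$$
By (13), $\tilde p_J^{1/2}\le p_J^{1/2}+t\le2p_J^{1/2}$. Also $Q(X>J)\to0$ as $t\to0$. The right side of (14) is thus at most
$$Ct\Big\{\frac1{J-1}+(p_JN_J)^{1/2}+Q(X>J)^{1/2}\Big\}=o(t).$$
Apply (11) to $Q\Psi^J=(Q-P)\Psi^J$. Since $t\|\Psi^J\|_\infty\to0$ by (13), and $\Psi^J\to\Psi$ in $L_2(P)$, we obtain
$$\mu(Q)-\mu=2\sum\Psi\sqrt P(\sqrt Q-\sqrt P)+o\{H(Q,P)\}.$$

Hence $\Psi$ is a gradient along every path that is differentiable in quadratic mean. It lies in the closed tangent space, so it is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

### Proof of Theorem 3

Let $0<\varepsilon\le1/4$. For $r=2$ and $r=3$, respectively, define
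$$K^\circ=\begin{pmatrix}1-\varepsilon&\varepsilon&0\\1-\varepsilon&0&\varepsilon\end{pmatrix},\qquad K^\circ=\begin{pmatrix}0&0&\varepsilon&\frac12&\frac12-\varepsilon\\0&\varepsilon&0&\frac12-\varepsilon&\frac12\\\frac13&\frac13&\frac13&0&0\end{pmatrix}.$$
For $r>3$, take the direct sum of the second matrix and an identity matrix of order $r-3$.

*The class-specific cost is bounded.* For each $u$, delete row $u$ and keep only the columns in which that row vanishes. The remaining matrix has rank $r-1$. For $r=3$, the three determinants have absolute values $\varepsilon/3$, $\varepsilon/3$ and $\varepsilon(1-\varepsilon)$, and the other cases follow at once.

Hence, for any target $b$, the equation $K^\circ\phi=b$ has a solution $\phi_u$ equal to the constant $b_u$ on the support of row $u$. In particular, $K^\circ$ has rank $r$ and $N(K^\circ)=\sum_ub_u^2$.

Let $K$ mix each row of $K^\circ$ with the uniform law, giving the latter weight $\eta\in(0,1/2]$. Then $K$ has positive entries and rank $r$. If $\bar\phi_u$ is the average of the entries of $\phi_u$, the vector $(\phi_u-\eta\bar\phi_u)/(1-\eta)$ solves $K\phi=b$ and tends to $\phi_u$ as $\eta\to0$. Choose $\eta=\eta(\varepsilon)$ so small that
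$$N(K)\le1+\sum_ub_u^2.\tag{17}$$

*Every single solution is large.* Let $\phi$ be any outcome bridge function in a type O stratum with this kernel, or any treatment bridge function in a type T stratum. By Assumption 3 it solves (2), so
$$\Big|\sum_j\{K(1,j)-K(2,j)\}\phi(j)\Big|\ge|b_1-b_2|/2.$$
The first two rows of $K$ differ by at most $4\varepsilon$ in $\ell_1$. Thus $|\phi(j)|\ge c/\varepsilon$ at some level $j$ where they differ. Within the stratum, this level occurs together with $A=1$ with probability at least $c\varepsilon$ if $r=2$, and at least $c$ if $r\ge3$.

*Assembling the strata.* Take $p_x=2^{-x}$. Choose $\varepsilon_x$ so small that $p_x\varepsilon_x\Omega(c/\varepsilon_x)\ge1$ if $r=2$, and $p_x\Omega(c/\varepsilon_x)\ge1$ if $r\ge3$. Each type O stratum then contributes at least $c$ to $E[\Omega(|h|)]$, and each type T stratum contributes at least $c$ to $E[A\Omega(|q|)]$. By (17), Theorem 2(ii) applies.

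For (a), alternate the two types. For (b), use only type T with $s_W=r$; the unique outcome bridge function is $h(w,x)=b_w$. For (c), use only type O with $s_Z=r$; the unique treatment bridge function is $q(z,x)=(b_z-\delta_x\bar b)/(1-\delta_x)$. ∎

### Proof of Proposition 1

Choose increasing integers $\nu_x$ with $a_{\nu_x}\le p_x/x$. In the construction for Theorem 3(b), also require $\varepsilon_x\le1/(16\nu_x)$.

*Upper bound.* Let $Q\in\mathcal L_r$ have stratum probabilities $p_x'$ and stratum laws $Q_x$, and put $t=H(Q,P)\le n^{-1/2}$. Lemma 3 and (17) give
$$|\hat\mu-\mu|\le\Big|\sum_x(\tilde p_x-p_x)\mu_x\Big|+C\sum_x\tilde p_x\{H(\tilde P_x,Q_x)+H(Q_x,P_x)\}.$$
Under $Q$, the first term has mean at most $C(n^{-1/2}+t)$. By (16), $\sum_xp_x'H(Q_x,P_x)\le2t$. The same bounds give $|\mu(Q)-\mu|\le Ct$.

As in (15), $E_Q[\tilde p_xH(\tilde P_x,Q_x)]\le\omega(p_x')$, where $\omega(v)=\min\{(dv/n)^{1/2},2v\}$. The function $\omega$ is increasing and subadditive, and $p_x'\le2p_x+2(\sqrt{p_x'}-\sqrt{p_x})^2$. Therefore
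$$\sum_x\omega(p_x')\le(2d/n)^{1/2}\sum_x\sqrt{p_x}+4t^2\le Cn^{-1/2}.$$
Combining these bounds proves the first claim.

*Lower bound.* Fix $x$. The $r\times r$ kernel of a $\delta$-copy has an inverse that is bounded uniformly over $\delta\le1/2$. So for a constant $c_0\in(0,1]$ not depending on $x$, there is a function $\ell(w)$ with $|\ell|\le1$ and
$$G(u,1)\,E[\ell(W)\mid u,x]=c_0\{I(u=1)-I(u=2)\}.$$
It has $E[\ell(W)\mid x]=c_0(b_1-b_2)$. Put $\zeta(z)=E[\ell(W)\mid A=1,Z=z,x]$. Then $|\zeta|\le1$ and
$$E[A\zeta(Z)^2\mid x]\le E[A|\zeta(Z)|\mid x]=c_0\|K_x(1,\cdot)-K_x(2,\cdot)\|_1\le4\varepsilon_x.$$

Define a law $Q$ by
$$dQ/dP=1+A\,I(X=x)\,\zeta(Z)\,\xi/\gamma.$$
Under $P$, the sign $\xi/\gamma$ is symmetric and independent of $(X,A,Z,W,V)$. The law of $(X,A,Z,W)$ is therefore unchanged, and $E[Y\mid A=1,Z,x]$ changes by $\gamma\zeta(Z)$. The untreated arm is unaffected. The unique outcome bridge function in the treated arm becomes $b_W+\gamma I(X=x)\ell(W)$. Thus $Q\in\mathcal M$, and
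$$|\mu(Q)-\mu(P)|=\gamma c_0|b_1-b_2|\,p_x,\qquad H^2(Q,P)\le4\varepsilon_x\le\frac1{4\nu_x}.$$

At $n=\nu_x$, the total variation distance between $P^n$ and $Q^n$ is at most $\sqrt n\,H(Q,P)\le1/2$. By Le Cam's two-point inequality, every estimator has risk at least $|\mu(Q)-\mu(P)|/4\ge c\,x\,a_n$ at one of these two laws. Letting $x\to\infty$ completes the proof. ∎

## References

Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics* 20, 477–501.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics* 5, 445–463.

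Chen, X. and Xie, H. (2025). On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119, 1348–1359.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems* 16.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Kallus, N., et al. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

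Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170, 491–498.

Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A. and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations: debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

Shi, X., Miao, W., Nelson, J. C. and Tchetgen Tchetgen, E. (2020). Multiply robust causal inference with double-negative control adjustment for categorical unmeasured confounding. *Journal of the Royal Statistical Society, Series B* 82, 521–540.

Smucler, E., Robins, J. M. and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.

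van der Vaart, A. W. (1991). On differentiable functionals. *Annals of Statistics* 19, 178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, J., Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Proximal causal inference without uniqueness assumptions. *Statistics & Probability Letters* 198, 109836.
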